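# Nonadaptive algorithms for counting positives in threshold group testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In threshold group testing, a pool is positive if it holds at least $u$ positives, negative if it holds at most $l$, and may give either outcome otherwise. The number $g=u-l-1$ is the gap. Chen and Fu showed how to locate the positives in one stage when their number lies between $u$ and a known bound $d$. We ask how many nonadaptive tests are needed merely to count them, with relative error $\varepsilon$ plus additive error $g$, with probability $2/3$, and in spite of $e$ erroneous outcomes. For fixed thresholds, sufficiently small $\varepsilon$ and $d\ge\varepsilon^{-3}$, we determine the answer up to a constant factor. It depends on when the outcomes in the gap are chosen:

1. If they may be chosen after the pools are known, the answer is $\Theta((e+1/\varepsilon)\,\varepsilon^{-(g+1)}\log d)$.
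2. If they are fixed beforehand, as they are for a hidden hypergraph, and $g\ge2$, it is $\Theta((e+1)\,\varepsilon^{-(g+1)}\log d)$.
3. If they are fixed beforehand and $g=1$, it is $\Theta((e+\log^2(1/\varepsilon))\,\varepsilon^{-2}\log d)$.

*Keywords:* Threshold group testing; Nonadaptive algorithms; Estimation; Graph search

## 1. Introduction

Group testing deals with a set $N$ of $n$ items, of which an unknown subset $P$ is positive. A test is applied to a subset of items, called a pool, and in the classic model it tells whether the pool meets $P$. The usual goal is to find $P$ with few tests. The book [10] describes the theory and its uses in molecular biology. In these applications experiments are slow and not fully reliable, so one prefers nonadaptive algorithms, which choose all pools at once, and asks that they tolerate some erroneous outcomes.

Sometimes only the number of positives is wanted, either as a measure of prevalence or as a parameter for a later design. Damaschke and Sheikh Muhammad [9] estimated it within a constant factor by $O(\log n)$ randomized nonadaptive tests. Bshouty, Cheung, Harcos, Hatami and Ostuni [1] proved that this order is optimal.

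We study counting in the threshold model of Damaschke [8]. Fix integers $0\le l<u$. A pool with at least $u$ positives is positive, a pool with at most $l$ positives is negative, and the other pools may give either outcome. Put $g=u-l-1$, and assume that $u\le|P|\le d\le n$. Damaschke showed that $P$ can be determined up to $g$ false positives and $g$ false negatives, and in general no better. Chen and Fu [5] reached this accuracy in one stage, with up to $e$ erroneous outcomes, by means of disjunct matrices. Cheraghchi [6] reduced the number of tests to $O(d^{g+2}\log d\log(n/d))$ in the error-free case, and Bui, Cheraghchi and Echizen [2] improved the decoding.

The closest result on counting is that of [1], which also covers a threshold without gap. It concerns approximation factors bounded away from $1$, and its authors name tests with a gap as a direction for further work. For a sufficiently large factor the gap turns out to be harmless (Lemma 4.1). The difficulty begins with a factor $1\pm\varepsilon$. The usual estimator counts positive outcomes among random pools of density about $1/|P|$, and a constant fraction of these pools fall in the gap.

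A second issue is suggested by [5]. There the outcomes without gap are described by a hidden hypergraph, which exists before any pool is chosen, whereas the outcomes in the gap are called arbitrary. Are these also decided beforehand, or can they depend on the design? For randomized counting the answer matters. We call the first possibility the *fixed model* and the second the *free model*. Define

$$
\phi(\varepsilon)=\begin{cases}1/\varepsilon&\text{in the free model, and in both models if } g=0,\\ \log^2(1/\varepsilon)&\text{in the fixed model with } g=1,\\ 1&\text{in the fixed model with } g\ge2.\end{cases}
$$

We prove that, for fixed $l,u$, sufficiently small $\varepsilon$ and $d\ge\varepsilon^{-3}$, estimating $|P|$ to within $\varepsilon|P|+g$ with probability $2/3$ takes

$$\Theta\big((e+\phi(\varepsilon))\,\varepsilon^{-(g+1)}\log d\big)\tag{1}$$

nonadaptive tests. Thus, without errors, each unit of gap costs a factor $1/\varepsilon$ in the free model, whereas the first unit costs only $\log^2(1/\varepsilon)$ in the fixed model. To our knowledge, neither the dependence on $\varepsilon$ for $g\ge1$ nor the difference between the two models has been studied before.

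Section 2 defines the models and introduces our statistic, the clique number of a hypergraph like the one decoded in [5,8]. Section 3 treats the case $l=0$ when the order of magnitude of $|P|$ is known. Section 4 removes both restrictions. Section 5 proves matching lower bounds for all randomized nonadaptive algorithms.

## 2. Preliminaries

Write $s=|P|$. Constants implied by $O$ and $\Omega$ depend only on $l$ and $u$, and $\log$ has base $2$. An outcome $1$ or $0$ of a pool $T$ is *legal* for $P$ if it is $1$ whenever $|T\cap P|\ge u$ and $0$ whenever $|T\cap P|\le l$.

An algorithm draws a list of $t$ pools at random and computes a number $\hat s$ from their outcomes and its own random choices. The set $P$ is fixed before these choices are made.

- In the *free model*, an adversary sees the random choices, gives each test a legal outcome, and then reverses at most $e$ outcomes.
- In the *fixed model*, an unknown legal outcome $f(T)$ for every $T\subseteq N$ is fixed together with $P$. The adversary sees the random choices and reverses at most $e$ of the resulting outcomes.

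The fixed model is a special case of the free one, and the two coincide if $g=0$. An algorithm is an *$\varepsilon$-estimator* if, for every $P$ with $u\le s\le d$ and every adversary, $|\hat s-s|\le\varepsilon s+g$ with probability at least $2/3$. Some additive term is needed, since adding $g$ positives need not change any outcome.

Consider pairwise disjoint subsets of $N$, called *cells*, and test the union of every $u$ of them. Let $\mathcal H$ be the $u$-uniform hypergraph on the cells whose edges are the $u$-sets with a positive outcome. A *clique* is a set of cells all of whose $u$-subsets are edges. In particular, any set of fewer than $u$ cells is a clique. Let $\omega$ be the largest size of a clique. A cell is *occupied* if it meets $P$, and $K$ denotes the number of occupied cells. The following lemma adapts an observation of [5,8] from items to cells.

**Lemma 2.1.** *Reversing one outcome changes $\omega$ by at most $1$. Suppose that all outcomes are legal, and that either $l=0$, or $K\ge u$ and no cell holds two positives. Then the occupied cells form a clique and every maximum clique has at most $g$ unoccupied cells. In particular, $K\le\omega\le K+g$.*

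**Proof.** If an edge is deleted, removing at most one cell from a clique leaves a clique. This gives the first assertion.

Any $u$ occupied cells hold at least $u$ positives, so the occupied cells form a clique. Suppose that a maximum clique has $g+1$ unoccupied cells. Under either hypothesis it contains $l$ further cells, and these $u$ cells together hold at most $l$ positives. Their union is negative, a contradiction. ■

For the lower bounds we use total variation distance and the relative entropy $\mathrm{KL}$, measured in nats. We need the chain rule, the data processing inequality, and Pinsker's inequality, which bounds the distance by $\sqrt{\mathrm{KL}/2}$; see [7]. Two distributions at distance $x$ can be coupled so as to differ with probability $x$. For Bernoulli distributions, denoted by their means, direct calculation gives

$$\mathrm{KL}(\tfrac12+x\,\|\,\tfrac12)\le4x^2\quad(|x|\le\tfrac12),\qquad \mathrm{KL}(\tfrac12\,\|\,\tfrac12+x)\le4x^2\quad(|x|\le\tfrac14).\tag{2}$$

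## 3. The case with lower threshold zero

In this section $l=0$, so $u=g+1$. We are given a number $0<\gamma\le1/2$ and a power of two $q\ge4$, and we assume that $s\le q/4$.

To form an *$r$-block*, where $r\le q$, put each item independently into one of $q$ cells chosen uniformly. Keep the first $r$ cells and test the union of every $u$ of them. This takes at most $r^{g+1}$ tests. A given cell is occupied with probability

$$\rho=1-(1-1/q)^s\le1/4.$$

As in linear counting [13], we estimate $\rho$ and solve for $s$. Since $(1-2/q)^s\le(1-1/q)^{2s}$, the occupancies of distinct cells have nonpositive covariance. Hence an $r$-block has $\mathbb EK=r\rho$ and $\operatorname{Var}K\le r/4$.

Put $k=2^J=\min\{q,2^{\lceil\log(1/\gamma)\rceil}\}$. Then $2\le k<2/\gamma$ and $1/k\le1/q+\gamma$.

**Algorithm 1** (*For the free model, and for $g=0$*).

**Tool:** Use $m=\lceil(e+1/\gamma)/(\gamma k)\rceil$ independent $k$-blocks.

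**Decoding:** Output the average $\mu$ of $\omega/k$ over the blocks.

**Lemma 3.1.** *Algorithm 1 uses $O((e+1/\gamma)\gamma^{-(g+1)})$ tests. For every $\lambda\ge1$, with probability at least $1-\lambda^{-2}$ its pools are such that, whatever the adversary then does,*

$$\rho-(4g+2)\lambda\gamma\ \le\ \mu\ \le\ \rho+g/k+(4g+2)\lambda\gamma.\tag{3}$$

**Proof.** The number of tests is at most $mk^{g+1}\le k^{g+1}+(e+1/\gamma)\gamma^{-1}k^g$.

The average of $K/k$ has mean $\rho$ and variance at most $1/(4mk)\le\gamma^2$. By Chebyshev's inequality it is within $\lambda\gamma$ of $\rho$ with the stated probability. By Lemma 2.1, legal outcomes make $\mu$ exceed this average by a number in $[0,g/k]$. The errors then change $\mu$ by at most $e/(mk)\le\gamma$. ■

In the fixed model, most of the large blocks can be replaced by small ones. A small block has a large bias, but this bias can be measured by comparing a block with its two halves. This is the multilevel Monte Carlo method of Heinrich [12] and Giles [11], with the splitting into halves used in [3].

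Let $g\ge1$. For $1\le j\le J$, put $w_j=J$ if $g=1$ and $w_j=2^{(J-j)/2}$ if $g\ge2$. In both cases $\sum_j1/w_j\le4$.

**Algorithm 2** (*For the fixed model with $g\ge1$*).

**Tool:** For each $1\le j\le J$, use $m_j=\lceil w_j(\gamma2^j)^{-2}+e(\gamma2^j)^{-1}\rceil$ blocks of size $2^j$. All blocks are independent.

**Decoding:**

Step 1: For each $2^j$-block, compute its clique number $\omega$ and the clique numbers $\omega',\omega''$ induced on the first and second halves of its cells. Put $\Delta=(\omega-\omega'-\omega'')/2^j$.

Step 2: Let $\Delta_j$ be the average of $\Delta$ over the $2^j$-blocks. Output $\mu=1+\sum_{j=1}^J\Delta_j$.

**Lemma 3.2.** *In the fixed model with $g\ge1$, Algorithm 2 uses $O((e+\phi(\gamma))\gamma^{-(g+1)})$ tests and satisfies* (3) *in the same sense as in Lemma 3.1.*

**Proof.** The number of tests is at most

$$\sum_{j=1}^Jm_j2^{j(g+1)}=O\big((e+1)\gamma^{-(g+1)}\big)+\gamma^{-2}\sum_{j=1}^Jw_j2^{j(g-1)}.$$

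The last sum equals $J^2=O(\log^2(1/\gamma))$ if $g=1$. If $g\ge2$, it is $O(2^{J(g-1)})=O(\gamma^{-(g-1)})$.

Consider first the outcomes before any are reversed. Let $\mu_j$ be the expectation of $\omega/2^j$ for a $2^j$-block. A single cell is a clique, so $\mu_0=1$. Since $f$ is fixed, each half of a $2^j$-block, together with its outcomes, is distributed as a $2^{j-1}$-block. Therefore $\mathbb E\Delta_j=\mu_j-\mu_{j-1}$. By Lemma 2.1,

$$\mathbb E\mu=\mu_J\in[\rho,\rho+g/k].$$

The number of occupied cells in a block is the sum of the numbers in its halves. Thus Lemma 2.1 also gives $|\Delta|\le2g/2^j$, and

$$\operatorname{Var}\mu\le\sum_j\frac{4g^2}{4^jm_j}\le4g^2\gamma^2\sum_j\frac1{w_j}\le16g^2\gamma^2.$$

So $|\mu-\mu_J|\le4g\lambda\gamma$ with probability at least $1-\lambda^{-2}$.

Finally, one error in a $2^j$-block changes each of $\omega$ and $\omega'+\omega''$ by at most $1$, and hence changes $\mu$ by at most $2/(2^jm_j)$. Since $2^jm_j\ge e/\gamma$, all errors together change $\mu$ by at most $2\gamma$. ■

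**Theorem 3.3.** *Let $l=0$ and $c=7g+3$. In either model there is a nonadaptive algorithm, depending on $q$, $\gamma$ and $e$, with $O((e+\phi(\gamma))\gamma^{-(g+1)})$ tests and the following property. If $s\le q/4$ and $\lambda\ge1$, then with probability at least $1-\lambda^{-2}$ its pools are such that*

$$|\hat s-s|\le g+c\lambda\gamma q$$

*whatever the adversary then does.*

**Proof.** Compute $\mu$ by the appropriate algorithm. Let $\hat\rho$ be the point of $[0,1/4]$ nearest to $\mu-g/(2k)$. If (3) holds, then $1/k\le1/q+\gamma$ gives

$$|\hat\rho-\rho|\le g/(2q)+(5g+2)\lambda\gamma.$$

The function $\psi(x)=\ln(1-x)/\ln(1-1/q)$ satisfies $\psi(\rho)=s$, and $0<\psi'\le4q/3$ on $[0,1/4]$. Output $\hat s=\psi(\hat\rho)$. ■

## 4. The general case

We now allow any $l$ and drop the knowledge of $q$. Adding to every pool a set with exactly $l$ positives reduces the lower threshold to zero; this kind of lifting is used in [6]. We cannot be sure that a given set has exactly $l$ positives. However, Lemma 2.1 supplies $2g+1$ sets of which a majority do, and we can take a median.

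We make no attempt to optimize the constants. Put

$$\kappa=400u,\qquad\delta=\frac1{100\kappa},\qquad b=\frac{4(2g+1)}\delta,\qquad a=\frac{\kappa^3b}\delta,\qquad h=a\kappa b,$$

and let $\lambda=\big(\binom hl/\delta\big)^{1/2}$ and $\gamma=\varepsilon/(8c\lambda\kappa^2)$.

**Algorithm 3** (*For general thresholds, in either model*).

**Tool:** For each power of two $D$ with $1\le D\le d$, use the following tests, with independent random choices.

(a) Test a pool $R_D$ that contains each item independently with probability $1/D$.

(b) Put the items independently and uniformly into $aD$ cells. Keep the first $\min\{h,aD\}$ cells and test the union of every $u$ kept cells.

(c) For every $l$-set of kept cells, with union $A$, draw the pools $T$ of Theorem 3.3 for thresholds $0$ and $g+1$, and test the pools $T\cup A$. Use the above $\gamma$, and let $q$ be the least power of two with $q\ge4\kappa D$.

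Each test in (a) and (b) is repeated $2e+1$ times.

**Decoding:**

Step 1: Give each pool in (a) and (b) its majority outcome. Let $D$ be the largest value for which $R_D$ is positive.

Step 2: Find a maximum clique among the kept cells for this $D$. If $aD\le h$, output its size and stop.

Step 3: Choose $2g+1$ pairwise disjoint $l$-sets of cells in the clique (all empty if $l=0$). For each, compute the estimate of Theorem 3.3 from the corresponding tests in (c). Output $l$ plus the median of these estimates.

If a step cannot be carried out, the output is arbitrary.

Every majority outcome is legal, because at least one of the outcomes forming the majority was not reversed. We shall use the fact that a binomial variable with mean $x$ is below $x/2$ with probability at most $4/x$, which follows from Chebyshev's inequality.

**Lemma 4.1.** *With probability at least $0.96$, the pools in* (a) *force Step 1 to choose a value $D$ with $s/\kappa\le D\le\kappa s$.*

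**Proof.** The probability that some $R_D$ with $D>\kappa s$ meets $P$ is at most $\sum_{D>\kappa s}s/D\le2/\kappa\le0.02$.

The pool $R_1=N$ is positive, which gives the lower bound if $s<\kappa$. Otherwise there is a power of two $D\in[s/\kappa,2s/\kappa)$. The number of positives in $R_D$ has mean greater than $200u$, so it is at least $u$ with probability at least $0.98$. ■

**Theorem 4.2.** *Let $0<\varepsilon\le1/2$ and $d\ge2$. In either model, Algorithm 3 is an $\varepsilon$-estimator with $O((e+\phi(\varepsilon))\varepsilon^{-(g+1)}\log d)$ tests.*

**Proof.** The number of tests follows from Theorem 3.3, since $h$ and $\varepsilon/\gamma$ are constants.

Fix a power of two $D\le d$ in $[s/\kappa,\kappa s]$. We claim that each of the following statements fails with probability at most $\delta$.

(i) No kept cell holds two positives.

(ii) If $aD>h$, the kept cells hold at least $u(2g+1)$ positives.

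(iii) For every $A$ in (c) with $|A\cap P|=l$, the estimate belonging to $A$ is within $\varepsilon s+g$ of $s-l$, whatever the adversary does.

The failure probability of (i) is at most $s^2h/(aD)^2\le\kappa^3b/a=\delta$. In (ii), the number of positives is binomial with mean $sh/(aD)\ge b$. Here $b/2\ge u(2g+1)$ and $4/b\le\delta$.

For (iii), condition on the cells in (b) and let $|A\cap P|=l$. Then

$$|(T\cup A)\cap P|=l+|T\cap(P\setminus A)|.$$

Thus a legal outcome of $T\cup A$ is a legal outcome of $T$ for the positive set $P\setminus A$ and thresholds $0$ and $g+1$. In the fixed model, the function $T\mapsto f(T\cup A)$ does not depend on the random choices in (c). We have $s\le q/4$ and $q\le8\kappa^2s$, so Theorem 3.3 applies, with $c\lambda\gamma q\le\varepsilon s$. A union bound over at most $\binom hl$ sets $A$ proves the claim.

There are at most $\kappa$ values of $D$ in the range. Hence, with probability at least $0.96-3\kappa\delta>2/3$, Lemma 4.1 applies and (i)–(iii) hold for all of these values. Assume this, and consider the value chosen in Step 1.

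If $aD\le h$, all cells are kept and $K=s$ by (i). The output then lies in $[s,s+g]$ by Lemma 2.1.

Otherwise, by (i), (ii) and Lemma 2.1, the clique has at least $u(2g+1)$ cells, of which at most $g$ are unoccupied. So Step 3 can be carried out, and at least $g+1$ of the chosen sets have a union with exactly $l$ positives. By (iii), the median is within $\varepsilon s+g$ of $s-l$. ■

The cliques can be found by exhaustive search in time $2^{O(1/\varepsilon)}$ per block. For fixed $\varepsilon$, decoding is therefore linear in the number of tests.

## 5. Lower bounds

In this section $\varepsilon^{-3}\le d\le n$, and $\varepsilon$ is sufficiently small in terms of $u$. Put $\eta=10\varepsilon$; we may assume $\eta\le1/8$. Let $\Lambda$ be the set of numbers $p=2^{-i}$, with $i$ an integer, such that

$$200\varepsilon^{-2}\le pn\le d/8.$$

Since $d\varepsilon^2\ge d^{1/3}$, we have $|\Lambda|\ge\frac14\log d$.

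For $p\in\Lambda$, put each item independently into a set $S$ with probability $p$, into a set $V$ with probability $p$, and otherwise into neither. The positive set consists of $S$ and a random subset of $V$. This subset contains each element independently, with probability $1/2$ in *scenario 0* and with probability $1/2+\eta$ in *scenario 1*.

Given the pools, let $\Gamma$ be the hypergraph on $V$ whose edges are the $(g+1)$-subsets of $T\cap V$, for all pools $T$ with $|T\cap S|\le l$. Its number of edges $|\Gamma|$ is at most

$$Z=\sum_{T:\ |T\cap S|\le l}\binom{|T\cap V|}{g+1},$$

where repeated pools are counted repeatedly.

The next lemma rests on the principle, also used in [1], that one pool is informative for only a bounded number of orders of magnitude of $|P|$. Our adversaries may be randomized and may know $S$ and $V$.

**Lemma 5.1.** *Let $\alpha>0$. Suppose that for every $p\in\Lambda$ there are adversaries for the two scenarios with the following property: conditional on any pools and any $S,V$, the two distributions of the outcome vector are at distance at most $\sqrt{\alpha Z}$. Then every $\varepsilon$-estimator uses $\Omega(\alpha^{-1}\log d)$ tests.*

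**Proof.** Fix $p\in\Lambda$. In the two scenarios $s$ has mean $\frac32pn$ and $(\frac32+\eta)pn$, respectively, and variance at most $2pn$. By Chebyshev's inequality, with probability at least $0.98$, the number $s$ is within $\varepsilon pn$ of its mean and $|S\cup V|\le d$. In that case $u\le s\le2pn\le d$ and $\varepsilon s+g\le3\varepsilon pn$.

Hence $\hat s$ is within $4\varepsilon pn$ of the mean of $s$ with probability at least $0.98\cdot\frac23>0.65$. The two means differ by $10\varepsilon pn$, so the two distributions of $\hat s$ are at distance at least $0.3$. The pair $(S,V)$ and the algorithm's random choices have the same joint distribution in both scenarios. It follows that

$$0.3\le\mathbb E_p\sqrt{\alpha Z}\le\sqrt{\alpha\,\mathbb E_pZ}.\tag{4}$$

Now take a pool of size $m\ge g+1$; smaller pools contribute nothing to $Z$. Let $B$ be binomial with parameters $m-g-1$ and $p$. Then $\Pr(B\le l)\le2^l\,\mathbb E2^{-B}=2^l(1-p/2)^{m-g-1}$. The expected contribution of the pool to $Z$ is therefore at most

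$$(mp)^{g+1}\Pr(B\le l)\le2^u(mp)^{g+1}\exp(-mp/2).$$

The sum of the right side over all $p=2^{-i}$ is $O(1)$, uniformly in $m$. Thus $\sum_{p\in\Lambda}\mathbb E_pZ=O(t)$. By (4), this sum is at least $0.09|\Lambda|/\alpha$. ■

Our adversaries in the fixed model come from graph search. Order the set $W=S\cup V$ linearly, with $S$ last. Define $f(T)=1$ if and only if

$$\text{at least } l+1 \text{ positives remain in } T\cap W \text{ after deleting its first } g \text{ elements.}\tag{5}$$

If $T\cap W$ has fewer than $g$ elements, all are deleted. This outcome is legal. It is positive exactly when $T$ contains an edge of the hidden $u$-uniform hypergraph formed by those $u$-subsets of $W$ whose last $l+1$ elements are positive.

**Theorem 5.2.** *In either model, an $\varepsilon$-estimator uses $\Omega((e+1)\varepsilon^{-(g+1)}\log d)$ tests.*

**Proof.** Independently of the pools, put each element of $V$ into a set $X$ with probability $1/2$, into a set $I$ with probability $\eta$, and otherwise into neither. Take $P=S\cup X$ in scenario 0 and $P=S\cup X\cup I$ in scenario 1. Use (5) in both scenarios, with the same order, in which $I$ comes first.

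If $|T\cap I|\le g$, all of $T\cap I$ is deleted, and the two outcomes of $T$ agree. If $|T\cap I|>g$ and $|T\cap S|>l$, both outcomes are positive. So the expected number of tests with different outcomes, given the pools and $S,V$, is at most $\eta^{g+1}Z$.

If there are at most $e$ such tests, the adversary reverses their outcomes in scenario 1. No other outcome is reversed. By Markov's inequality, the distance between the outcome vectors is at most $\min\{1,\alpha Z\}\le\sqrt{\alpha Z}$, where $\alpha=\eta^{g+1}/(e+1)$. Apply Lemma 5.1. ■

In the free model, the adversary can choose the additional positives so that they avoid the edges of $\Gamma$. He must do so without noticeably disturbing the distribution of $P$. The following coupling achieves this.

**Lemma 5.3.** *Let $\Gamma$ be a $(g+1)$-uniform hypergraph on a finite set $V$, and let $0<\eta\le1/4$. There is a pair of random sets $X,Y\subseteq V$, containing the vertices independently with probabilities $1/2$ and $1/2+\eta$ respectively, such that*

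$$\Pr\big(X\subseteq Y\text{ and }Y\setminus X\text{ contains no edge}\big)\ge1-\sqrt{(2\eta)^{g+2}|\Gamma|}.$$

**Proof.** Number the vertices $1,2,\ldots$. We build disjoint sets $X$ and $I$ one vertex at a time, and write $Y'=X\cup I$.

Call $v$ *blocked* if it is the last vertex of an edge whose other $g$ vertices all lie in $I$. Let $\beta_v$ be the conditional probability that $v$ is blocked, given only $Y'\cap\{1,\ldots,v-1\}$. This is well defined once the rules for the earlier vertices have been specified. The rule for $v$ is as follows.

- Put $v$ into $X$ with probability $1/2$, independently of the past.
- If $v\notin X$, $v$ is not blocked, and $\beta_v\le1/2$, put $v$ into $I$ with probability $2\eta/(1-\beta_v)\le4\eta$.

Then $X$ has the required distribution, and $I$ contains no edge.

Given the entire past, each vertex enters $I$ with probability at most $2\eta$. If $v$ is the last vertex of $r_v$ edges, it follows that $\mathbb E\beta_v\le r_v(2\eta)^g$. Hence

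$$\Pr(\beta_v>1/2)\le2r_v(2\eta)^g.$$

Given $Y'\cap\{1,\ldots,v-1\}$, the probability that $v\in Y'$ is exactly $1/2+\eta$ if $\beta_v\le1/2$, and is $1/2$ otherwise. By the chain rule and (2), the relative entropy of $Y'$ with respect to the distribution required of $Y$ is at most

$$4\eta^2\sum_v\Pr(\beta_v>1/2)\le2(2\eta)^{g+2}|\Gamma|.$$

By Pinsker's inequality, we can couple $Y$ with $Y'$ so that they differ with probability at most $\sqrt{(2\eta)^{g+2}|\Gamma|}$. ■

**Theorem 5.4.** *In the free model, an $\varepsilon$-estimator uses $\Omega(\varepsilon^{-(g+2)}\log d)$ tests, even if $e=0$.*

**Proof.** For $X\subseteq V$, let $y(X)$ be the outcome vector in which $T$ is positive exactly when $|T\cap(S\cup X)|>l$. It is legal for $S\cup X$. In scenario 0, where $P=S\cup X$, the adversary answers $y(X)$.

In scenario 1 we have $P=S\cup Y$, where $Y$ was drawn independently of the pools. On seeing the pools, the adversary computes $\Gamma$. He then draws $X$ from its conditional distribution given $Y$ in the coupling of Lemma 5.3.

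Suppose that $X\subseteq Y$ and $Y\setminus X$ contains no edge. Then $y(X)$ is also legal for $S\cup Y$. Indeed, a pool answered positively holds more than $l$ positives. A pool $T$ answered negatively has $|T\cap S|\le l$, so it holds at most $g$ elements of $Y\setminus X$, and therefore at most $l+g<u$ positives.

The adversary answers $y(X)$ in this case, and gives any legal answer otherwise. Given the pools and $S,V$, the set $X$ has the same distribution in both scenarios. So Lemma 5.1 applies with $\alpha=(2\eta)^{g+2}$. ■

It remains to show that the factor $\log^2(1/\varepsilon)$ in Algorithm 2 is necessary when $g=1$. For this we spread the additional positives over about $\log(1/\varepsilon)$ scales of the order in (5).

**Theorem 5.5.** *In the fixed model with $g=1$, an $\varepsilon$-estimator uses $\Omega(\varepsilon^{-2}\log^2(1/\varepsilon)\log d)$ tests, even if $e=0$.*

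**Proof.** Put $\theta=\eta/\ln(1/\eta)$. Define $\xi(x)=\theta/x$ for $\eta\le x\le1$, and $\xi(x)=0$ for $0\le x<\eta$. Then $0\le\xi\le1/2$ and $\int_0^1\xi=\eta$.

Give the elements $v\in V$ independent uniform labels $U_v\in(0,1)$. Order $V$ by increasing label and use (5). Let $\chi_v$ be the indicator of $v\in P$. Given the labels, these indicators are independent. Their means are $1/2$ in scenario 0 and $1/2+\xi(U_v)$ in scenario 1. Thus $P$ has the required distributions, and $(P,f)$ is independent of the pools.

Condition on the pools and on $S,V$. Now $\Gamma$ is a graph. Let $\mathcal O$ record, for each edge, which end has the smaller label. Let $V^*$ be the set of vertices that have a neighbor with a smaller label. It is determined by $\mathcal O$.

We claim that the outcome vector is the same function of

$$R=\big(\mathcal O,(\chi_v)_{v\in V^*}\big)$$

in both scenarios. If $T\cap V=\emptyset$, the outcome of $T$ depends only on $S$. If $T\cap V\ne\emptyset$ and $|T\cap S|>l$, it is positive. In the remaining case, the elements of $T\cap V$ are pairwise adjacent. Then $\mathcal O$ identifies the deleted element, and all the others lie in $V^*$. This proves the claim.

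The distribution of $\mathcal O$ is the same in both scenarios. In scenario 0, given $\mathcal O$, the indicators are independent fair bits. Apply the chain rule, revealing first $\mathcal O$ and then the indicators in $V^*$ one at a time, and use (2). The information revealed before $\chi_v$ is a function of

$$\mathcal G_v=\big(\mathcal O,(U_w,\chi_w)_{w\ne v}\big).$$

By Jensen's inequality, the relative entropy of $R$ in scenario 1 with respect to scenario 0 is therefore at most $4\sum_vE_v$, where

$$E_v=\mathbb E\Big[\mathbf 1_{v\in V^*}\big(\mathbb E[\chi_v-\tfrac12\mid\mathcal G_v]\big)^2\Big]$$

and the expectations refer to scenario 1.

An isolated vertex has $E_v=0$. Let $v$ have degree $r\ge1$, let $z_1<\cdots<z_r$ be the labels of its neighbors, and put $z_{r+1}=1$. Given $(U_w,\chi_w)_{w\ne v}$, the label $U_v$ is uniform, and $\mathcal O$ reveals exactly which of the intervals cut out by the $z_i$ contains it. Moreover, $v\in V^*$ if and only if $U_v>z_1$. Hence

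$$E_v=\mathbb E\sum_{i=1}^r\frac{\big(\int_{z_i}^{z_{i+1}}\xi\big)^2}{z_{i+1}-z_i}\le\theta^2\,\mathbb E\sum_{i=1}^r\frac{\ln^2(z_{i+1}/z_i)}{z_{i+1}-z_i}.$$

By the Cauchy–Schwarz inequality, the $i$th term of the last sum is at most $\int_{z_i}^{z_{i+1}}x^{-2}\,dx$. So the terms with $i\ge2$ add up to at most $1/z_2$. The ratio $z_1/z_2$ is uniform on $(0,1)$ and independent of $z_2$. Given $z_2$, the first term thus has expectation

$$\frac1{z_2}\int_0^1\frac{\ln^2x}{1-x}\,dx=\frac{2\zeta(3)}{z_2}<\frac3{z_2}.$$

Finally, $\mathbb E[1/z_2]=r$. This is clear for $r=1$, and for $r\ge2$ it follows from the density $r(r-1)x(1-x)^{r-2}$ of $z_2$. We conclude that $E_v\le4\theta^2r$.

Summing over $v$ bounds the relative entropy by $32\theta^2|\Gamma|$. By the data processing inequality and Pinsker's inequality, Lemma 5.1 applies with $\alpha=16\theta^2$. ■

Theorems 5.2 and 5.5 use only outcomes of the form (5), and the event used in Lemma 5.1 includes $|W|\le d$. These two bounds therefore hold even under the promise that the outcomes, before errors, come from a hidden $u$-uniform hypergraph with at most $d$ nonisolated vertices. This is the graph search setting of [5, Theorem 3.1].

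We can now state the complete result.

**Theorem 5.6.** *For all integers $0\le l<u$ there is $\varepsilon_0>0$ such that the following holds. Let $0<\varepsilon\le\varepsilon_0$, $\varepsilon^{-3}\le d\le n$ and $e\ge0$. In each of the two models, the minimum number of tests of a nonadaptive $\varepsilon$-estimator is*

$$\Theta\big((e+\phi(\varepsilon))\,\varepsilon^{-(g+1)}\log d\big),$$

*with implied constants depending only on $l$ and $u$.*

**Proof.** The upper bound is Theorem 4.2. For the lower bound, Theorem 5.2 gives the term involving $e$, and also settles the fixed model with $g\ge2$. Theorem 5.4 gives the other term in the free model, and hence in both models when $g=0$. Theorem 5.5 gives it in the fixed model with $g=1$. ■
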